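# The finest simultaneous factorisation of a stable-matching instance: an exact criterion, prime factors, and a census

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishida showed that a partition of a balanced, complete stable marriage instance into mutually top-ranked parts factors three structures together: the execution digraph of deferred acceptance, the antimatroid of proposal prefixes, and the lattice of stable matchings. We determine all partitions of the agents over which these structures factor. For every one-to-one instance with strict preferences, complete and balanced or not, they are the coarsenings of a single partition, given by the components of a graph computable in linear time. Two subgraphs of that graph give the prime factors of the abstract lattice and, when every proposer is matched, of the unlabelled execution graph.

Among complete instances with $n$ agents on each side, the fraction with a non-trivial simultaneous factorisation is asymptotic to $(\ln n)/n$, whereas mutual top-ranking detects a fraction asymptotic to $n!/n^{2n}$. In the same class we count exactly the instances whose execution graph has $s$ prime factors, and show that their fraction tends to $2^{-s}$ for fixed $s$. The fraction whose lattice is directly indecomposable tends to 1.

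## 1. Introduction

When does a matching market consist of smaller markets that do not interact? Ishida [1] gave a sufficient condition for balanced instances with strict complete lists. A partition into balanced parts is *input-independent* if every agent ranks the opposite side of its own part above all outsiders. He proved that there is a unique finest such partition, and that it factors the execution digraph, the proposal antimatroid and the stable-matching lattice. He also showed that the condition holds non-trivially for a fraction only $(1+o(1))\,n!/n^{2n}$ of instances, and that an execution can factor without it.

This paper gives a condition that is necessary as well as sufficient. Join two agents if one proposes to the other during deferred acceptance, or if each ranks the other at least as high as its own worst stable partner. Call this graph the *skeleton*. The three structures factor over a partition exactly when no skeleton edge crosses it (Theorem 4). The components of the skeleton are therefore the unique finest simultaneous factorisation, and they are themselves prime instances (Theorem 5). Neither completeness nor balance is needed. The factors retain only skeleton edges. Theorem 6 gives the corresponding criterion for full induced sub-instances, when the runs of both sides are required to factor.

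The description also has converses that make no reference to agents. If every proposer is matched, every Cartesian factorisation of the unlabelled, undirected execution graph comes from the first kind of skeleton edge (Theorem 8). In every instance, every direct factorisation of the abstract lattice comes from the second kind (Theorem 9).

For a uniformly random complete $n\times n$ instance, the three notions of primality have different frequencies.

- The number of prime factors of the execution graph has an explicit distribution at every size (Theorem 11), with a geometric limit. The execution is prime with probability tending to $1/2$.
- A non-trivial simultaneous factorisation exists with probability $(1+o(1))(\ln n)/n$. This remains true if the factors must be induced sub-instances, as in [1] (Theorem 15).
- The lattice is directly indecomposable with probability tending to 1 (Theorem 16).

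The last two results are asymptotic only; we have no exact count for them.

*Related work.* Deferred acceptance and the lattice are treated in [2,3,4], and the rotation poset in [5]. The second kind of skeleton edge is classical: these are the GS-lists of Gusfield and Irving [3], and parts (a) and (b) of Lemma 3 are standard properties of them. Related reductions appear in [5,6]. Veklerov [7] studied sets of agents respected by every stable matching, and Rudov's fragments [8] are sets of this kind. Neither notion requires a product. Uniqueness of Cartesian prime factorisation for connected graphs is Sabidussi's theorem [9], and our proof of Theorem 8 uses the standard behaviour of 4-cycles in products.

On the probabilistic side we use Wilson's comparison with coupon collecting [10], the device of Knuth, Motwani and Pittel [11] of letting one receiver reject everybody, and two theorems of Pittel [12,13]. The second of these sharpens work of Ashlagi, Kanoria and Leshno [14]. Pairs common to all stable matchings were counted in expectation in [15]. Contracting the matched pairs of the proposal graph gives the envy digraph, whose giant strong component and unenvied vertices are studied in [16,17].

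*Relation to Ishida's paper.* The execution model, its antimatroid property and the idea of simultaneous factorisation come from [1]. Theorems 4–6 strengthen its Theorems 6 and 7. Theorem 8 proves the description of behavioural blocks that its Section 4 checks by computer. Theorem 11 extends its size-three behavioural counts to all sizes, and Proposition 10 answers the main question of its open problem A.

*How the statements are labelled.* PROVED means that the proof is given here. CITED marks published results used as inputs. No proof depends on a computer search.

*Organisation.* Section 2 sets up the model. Sections 3 and 4 give the finest partition and its products, and Section 5 gives the converses. Section 6 contains the counting results and Section 7 two open problems.

## 2. Preliminaries: proposals and stable matchings

### Model and feasible sets

An *instance* $I$ is a finite bipartite graph with proposers $P$, receivers $R$ and edge set $E$. Each agent $v$ has a strict order $>_v$ on its neighbours and prefers each of them to being unmatched. The instance is *square of size $n$* if $|P|=|R|=n$ and the graph is complete. A subset of $E$ is regarded as an instance with the inherited orders. For a set $S$ of agents, $I[S]$ is the induced instance, and $X[S]$ consists of the edges of $X$ with both ends in $S$.

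We identify a state of deferred acceptance with the set $X\subseteq E$ of proposals made. An edge $pr\in X$ is *rejected at $X$* if $X$ contains some $p'r$ with $p'>_r p$. An edge $pr\notin X$ is *enabled at $X$* if all edges above it on $p$'s list belong to $X$ and are rejected at $X$. A set is *feasible* if it can be built from $\varnothing$ by adding enabled edges one at a time.

Let $\mathcal F(I)$ be the family of feasible sets. An enabled edge stays enabled until it is added. Hence $\mathcal F(I)$ is closed under union and is an antimatroid. Its largest member is the *proposal graph* $D$, the only feasible set at which nothing is enabled. The *execution digraph* $G(I)$ has vertex set $\mathcal F(I)$ and an arc $X\to X+e$ whenever $e$ is enabled at $X$. For feasible $X$ and $e\notin X$, this is equivalent to $X+e$ being feasible.

Write $\operatorname{Stab}(I)$ for the set of stable matchings.

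### Lemma 1 (classical facts) [CITED: 2,3,4]

*(a) There are stable matchings $\mu_0$ and $\mu_1$ such that every stable $\mu$ satisfies*
$$\mu_0(p)\ge_p\mu(p)\ge_p\mu_1(p),\qquad \mu_1(r)\ge_r\mu(r)\ge_r\mu_0(r).$$
*All stable matchings match the same agents. Moreover $D=\{pr\in E:r\ge_p\mu_0(p)\}$, and $\mu_0$ consists of the edges of $D$ not rejected at $D$.*

*(b) $\operatorname{Stab}(I)$ is a distributive lattice. Of the meet and the join of two stable matchings, one gives every proposer the better and every receiver the worse of its two partners. The other does the reverse.*

*(c) Deleting a receiver, or adding a proposer, leaves every original proposer weakly worse off in the receiver-optimal matching $\mu_1$.*

### Splitting over a partition

Let $\pi$ be a partition of the agents. An edge *crosses* $\pi$ if its ends lie in different parts. Given, for each part $S$, a family $\mathcal A_S$ of edge sets inside $S$, put
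$$\bigoplus_{S\in\pi}\mathcal A_S=\Big\{\bigcup_{S\in\pi}X_S:X_S\in\mathcal A_S\Big\}.$$
A family *splits over* $\pi$ if it has this form. Equivalently, no member contains a crossing edge, and the family is closed under mixing its members part by part.

If $\mathcal F(I)$ splits, then $G(I)$ is the corresponding Cartesian product, with the root and the proposer of each arc preserved. If $\operatorname{Stab}(I)$ splits, the lattice is the corresponding direct product, by Lemma 1(b). We call $\pi$ a *simultaneous factorisation* if both families split over it.

For $A\subseteq P$, let $D_A$ be the proposal graph of $I[A\cup R]$. It is the largest feasible set of $I$ that uses only proposers in $A$.

### Lemma 2 (unused edges and separate runs) [PROVED]

*(a) If $D\subseteq E'\subseteq E$, then $\mathcal F(E')=\mathcal F(I)$.*

*(b) If no edge of $E$ crosses $\pi$, then $\mathcal F(I)=\bigoplus\mathcal F(I[S])$ and $\operatorname{Stab}(I)=\bigoplus\operatorname{Stab}(I[S])$.*

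*(c) Let $A_1,\dots,A_s$ partition $A\subseteq P$. If the graphs $D_{A_i}$ meet pairwise disjoint sets of receivers, then $D_A$ is their union. They do so whenever no receiver is joined in $D_A$ to two of the $A_i$.*

**Proof.** (a) Let $X\subseteq D$. An edge $pr\notin D$ lies below $p\mu_0(p)$, which belongs to $E'$ and is not rejected at $X$. So $pr$ is enabled in neither instance. An edge of $D$ has the same edges above it in both instances. Thus the same edges are enabled at $X$ in both, and induction applies.

(b) Whether an edge is enabled, and whether it blocks, is decided inside its own part.

(c) The union is feasible and enables no edge at a proposer of $A$, so it equals $D_A$. The last assertion follows from $D_{A_i}\subseteq D_A$. QED

## 3. The skeleton, and the finest partition

Define the *live graph* $L$ and the *skeleton* $K$ by
$$L=\{pr\in E: r\ge_p\mu_1(p)\ \text{and}\ p\ge_r\mu_0(r)\},\qquad K=D\cup L.$$
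The *blocks* of $I$ are the vertex sets of the components of $(P\cup R,K)$. The instance is *prime* if it has one block. An agent $v$ is *fixed* if $\mu_0(v)=\mu_1(v)$; this includes the unmatched agents.

### Lemma 3 (live edges) [PROVED]

*(a) Every stable matching is contained in $L$.*

*(b) If a matching makes every agent at least as well off as in its worst stable matching, then every edge blocking it lies in $L$.*

*(c) A fixed agent meets no live edge other than its edge in $\mu_0$.*

**Proof.** Parts (a) and (b) follow from the definition and Lemma 1(a). For (c), let $pr\in L$. If $p$ is fixed, then $r\ge_p\mu_0(p)$ and $p\ge_r\mu_0(r)$, so stability gives $pr\in\mu_0$. If $r$ is fixed, use $\mu_1$ in the same way. QED

A component of $L$ is therefore an unmatched agent, a single edge of $\mu_0\cap\mu_1$, or a component with no fixed agent. We call components of the last kind *moving*.

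### Theorem 4 (the exact criterion) [PROVED]

*Let $I$ be any instance and $\pi$ any partition of its agents.*

*(a) $\mathcal F(I)$ splits over $\pi$ if and only if no edge of $D$ crosses $\pi$.*

*(b) $\operatorname{Stab}(I)$ splits over $\pi$ if and only if no edge of $L$ crosses $\pi$.*

*Consequently the simultaneous factorisations are exactly the coarsenings of the partition into blocks. That partition is computable in time $O(|P|+|R|+|E|)$.*

**Proof.** (a) Necessity holds because $D$ is feasible. Sufficiency follows from Lemma 2(a) with $E'=D$, and then Lemma 2(b).

(b) Suppose no live edge crosses. By Lemma 3(a), no stable matching has a crossing edge. Choose a stable matching for each part, and let $\nu$ be their mixture. By Lemma 3(b), an edge blocking $\nu$ is live, so it lies inside a part. It would then block the stable matching chosen for that part. Hence $\nu$ is stable.

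Conversely, suppose that $\operatorname{Stab}(I)$ splits and that $pr\in L$ crosses. Then $pr$ lies in neither $\mu_0$ nor $\mu_1$, so $r>_p\mu_1(p)$ and $p>_r\mu_0(r)$. The mixture equal to $\mu_1$ on the part of $p$ and to $\mu_0$ elsewhere is blocked by $pr$, a contradiction.

Two runs of deferred acceptance give $\mu_0$ and $\mu_1$ in linear time [3]. A scan of the lists and a component search then give the blocks. QED

## 4. Three products, with prime factors

Theorem 4 concerns families of edge sets. The next theorem shows that their factors are the executions and stable matchings of smaller instances.

### Theorem 5 (products over the blocks) [PROVED]

*For every instance $I$, with $S$ ranging over its blocks,*
$$G(I)=\mathop{\square}_S G(K[S]),\qquad \mathcal F(I)=\bigoplus_S\mathcal F(K[S]),\qquad \operatorname{Stab}(I)=\bigoplus_S\operatorname{Stab}(K[S]).$$
*The last identity is a direct product of lattices. Every instance $K[S]$ is prime.*

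**Proof.** By Lemma 2(a), $\mathcal F(K)=\mathcal F(I)$, so $\mu_0$ is also the proposer-optimal matching of $K$. Every stable matching of $I$ lies in $K$ and is stable there.

Conversely, let $\nu$ be stable in $K$. By Lemma 1(a) applied to $K$, it matches the same agents as $\mu_0$, and $\nu(r)\ge_r\mu_0(r)$ for all $r$. Every edge $pr$ of $K$ satisfies $r\ge_p\mu_1(p)$, so also $\nu(p)\ge_p\mu_1(p)$ for all $p$. By Lemma 3(b), an edge blocking $\nu$ in $I$ would lie in $K$, which is impossible. Thus $\operatorname{Stab}(K)=\operatorname{Stab}(I)$, and Lemma 2(b) applied to $K$ gives the products.

The extreme stable matchings of $K[S]$ are therefore $\mu_0[S]$ and $\mu_1[S]$. So $K[S]$ is its own skeleton, and it is connected. QED

Call $\pi$ an *induced factorisation* if
$$\mathcal F(I)=\bigoplus_{S\in\pi}\mathcal F(I[S])\quad\text{and}\quad\operatorname{Stab}(I)=\bigoplus_{S\in\pi}\operatorname{Stab}(I[S]).$$
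This is the conclusion of [1, Theorem 7]. Let $\mathcal F'$ and $D'$ be the antimatroid and the proposal graph obtained when the receivers propose.

### Theorem 6 (induced factors, with either side proposing) [PROVED]

*In any instance, the following are equivalent for a partition $\pi$.*

*(i) $\pi$ is an induced factorisation and $\mathcal F'(I)=\bigoplus\mathcal F'(I[S])$.*

*(ii) No edge of $K\cup D'$ crosses $\pi$.*

*In particular there is a unique finest partition satisfying (i).*

**Proof.** Theorem 4, applied with each side proposing, shows that (i) implies (ii).

Assume (ii), and let $E'$ be the set of non-crossing edges. By Lemma 2(a) for each side, $E'$ has the same two antimatroids as $I$, and hence the same $\mu_0$ and $\mu_1$. Since $L\subseteq E'$, Lemma 3(a) gives $\operatorname{Stab}(I)\subseteq\operatorname{Stab}(E')$, and Lemma 3(b) gives the reverse inclusion. Apply Lemma 2(b) to $E'$. QED

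Input independence is symmetric in the two sides, so it implies (i) by [1, Theorem 7]. The blocks therefore always refine Ishida's partition. The next statement shows that his partition can miss any product.

### Proposition 7 (hidden products) [PROVED]

*Every square instance can be extended by one pair to a square instance that has no non-trivial input-independent partition, and whose blocks are the original blocks and the new pair.*

**Proof.** Add $p_0$ and $r_0$. Put $p_0$ first on every receiver's list. Put $r_0$ first for $p_0$ and last for the other proposers, and complete the two new lists arbitrarily. The stable matchings are the old ones with $p_0r_0$ added, so the new skeleton is $K+p_0r_0$. Each part of an input-independent partition contains a receiver together with its first choice, and hence contains $p_0$. QED

**Remark 7.1 (why the factors omit edges).** With only one side proposing, a finest induced factorisation need not be unique. Consider these lists.

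| $i$ | list of $p_i$ | list of $r_i$ |
|---|---|---|
| 1 | $r_1\ r_4\ r_2$ | $p_2\ p_1\ p_3$ |
| 2 | $r_2\ r_5\ r_1$ | $p_1\ p_2\ p_3$ |
| 3 | $r_1\ r_2\ r_3$ | $p_3$ |
| 4 | $r_4$ | $p_1\ p_4$ |
| 5 | $r_5$ | $p_2\ p_5$ |

Both runs end at the matching $\{p_ir_i\}$. The blocks are $\{p_4,r_4\}$, $\{p_5,r_5\}$ and the set $S$ of the other six agents. The instance $I[S]$ has the extra stable matching $\{p_1r_2,p_2r_1,p_3r_3\}$, but adding either small block to $S$ restores uniqueness. This gives two induced factorisations whose common refinement is not one.

## 5. The converses hold

An abstract graph or lattice might factor for reasons unrelated to any partition of the agents. We now exclude this. A graph with at least two vertices is *Cartesian-prime* if it is not a Cartesian product of two such graphs.

### Theorem 8 (the prime factors of the execution) [PROVED]

*Suppose that $\mu_0$ matches every proposer, as it does in a square instance. Then the Cartesian prime factors of the unlabelled undirected graph underlying $G(I)$ are the graphs underlying $G(D[S])$, one for each component $S$ of $D$ that contains an edge.*

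**Proof.** Lemma 2 gives the product, and prime factorisation of connected graphs is unique [9]. So we may assume that $D$ is connected and non-empty, and must show that the graph is prime.

Suppose it is a non-trivial product. Colour each of its edges 1 or 2 according to the coordinate that changes. In a Cartesian product, opposite edges of a 4-cycle have the same colour, and two adjacent edges of different colours lie on a common 4-cycle.

*The colour of a step depends only on the proposal.* Let $X\to X+e$ and $Y\to Y+e$ be arcs. Add the elements of $Y\setminus X$ to $X$, in an order in which $Y$ can be built. Each intermediate set is feasible and enables $e$. This gives a ladder of 4-cycles, so the step adding $e$ has the same colour at $X$ as at $X\cup Y$. The same holds for $Y$. The colours therefore partition $D$ into non-empty sets $D^1$ and $D^2$.

*Both $D^1$ and $D^2$ are feasible.* Suppose consecutive steps $X\to X+f\to X+f+e$ have different colours. They lie on a 4-cycle, whose fourth vertex can only be $X+e$. The two steps can thus be exchanged. Repeated exchanges in a complete run move all proposals of either chosen colour to the front.

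*No agent meets both colours.* A feasible set containing an edge at $p$ contains the first edge on $p$'s list. Since $D^1$ and $D^2$ are disjoint, all edges of $D$ at $p$ have one colour, say $i$. In particular $p\mu_0(p)\in D^i$. That edge was enabled when added, so the other edges at $p$ are rejected at $D^i$. Hence every edge of $D^i$ not rejected at $D^i$ belongs to $\mu_0$.

If a receiver meets $D^i$, its best edge in $D^i$ is not rejected there. Its edge in $\mu_0$ therefore has colour $i$. So no receiver meets both colours either, contradicting the connectedness of $D$. QED

Any direct-sum decomposition of $\mathcal F(I)$ over a partition of the proposals factors the graph. For square instances, therefore, the behavioural blocks of [1] are the components of $D$, and behavioural primality is equivalent to Cartesian primality. The matching hypothesis cannot be dropped. Two proposers and one receiver give a connected $D$ whose execution graph is a 4-cycle, an example from [1].

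### Theorem 9 (the prime factors of the lattice) [PROVED]

*In every instance, $\operatorname{Stab}(I)$ is isomorphic to the direct product of the lattices $\Lambda_S=\{\mu[S]:\mu\in\operatorname{Stab}(I)\}$ over the moving components $S$ of $L$. Each $\Lambda_S$ has at least two elements and is directly indecomposable.*

**Proof.** The product is Theorem 4(b), since the other components contribute one-element lattices. For moving $S$, the extremes $\mu_0[S]$ and $\mu_1[S]$ differ.

Suppose $\Lambda_S$ is a non-trivial product. Its elements $\alpha=(\text{top},\text{bottom})$ and $\beta=(\text{bottom},\text{top})$ are not extreme, but their meet and join are the two extremes. By Lemma 1(b),
$$\{\alpha(v),\beta(v)\}=\{\mu_0(v),\mu_1(v)\}\qquad(v\in S).$$
Thus $A=\{v\in S:\alpha(v)=\mu_1(v)\}$ is a non-empty proper subset of $S$, and some live edge $pr$ has exactly one end in $A$. Exchanging $\alpha$ and $\beta$ replaces $A$ by its complement, so assume $p\in A$ and $r\notin A$. Then
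$$r\ge_p\mu_1(p)=\alpha(p),\qquad p\ge_r\mu_0(r)=\alpha(r).$$
Stability forces $pr\in\alpha$. Hence $pr\in\mu_0\cap\mu_1$, although $S$ has no fixed agent. QED

The lattice is the lattice of down-sets of the rotation poset [5], so the moving components correspond to the connected components of that poset.

### Proposition 10 (the smallest prime execution) [PROVED]

*Among square instances of size $n$ with Cartesian-prime execution graph, the least number of states is $3\cdot2^{n-1}-1$. Every minimiser makes exactly $2n-1$ proposals.*

**Proof.** By Theorem 8, $D$ is connected. Follow a complete run, grouping the proposers by the components of the proposals made so far. Exactly $n-1$ proposals merge two groups. The $i$-th of these creates a group $C_i$ with $|C_i|\le i+1$. It goes to a receiver already addressed, so it makes an edge $e_i$ newly rejected. The edges $e_i$ are distinct.

The proposals made by $C_i$ up to that moment form a component of a feasible set, and so are feasible by themselves. Hence $e_i$ is a rejected edge of $D_A$ whenever $C_i\subseteq A$. Since $D_A$ has $|A|$ unrejected edges,
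$$|D_A|-|A|\ge\#\{i:C_i\subseteq A\}.$$
Extending the first proposals of $A$ to $D_A$ passes through $|D_A|-|A|+1$ states in which exactly the members of $A$ have proposed. Summing over $A\subseteq P$ gives
$$|\mathcal F(I)|\ge2^n+\sum_{i=1}^{n-1}2^{n-i-1}=3\cdot2^{n-1}-1.$$
Equality requires equality for $A=P$, that is, $|D|=2n-1$.

For attainment, let $p_i$ and $r_i$ rank each other first for $i<n$, and give $p_n$ the list $r_1,\dots,r_n$. Then $D$ is connected. There are $2^n$ states in which $p_n$ has proposed at most once. For $2\le j\le n$ there are $2^{n-j}$ in which it has proposed $j$ times. QED

## 6. The census

Throughout this section $I$ is chosen uniformly from the $(n!)^{2n}$ square instances of size $n$. Write $(n)_k=n!/(n-k)!$. The *size* of a component of $D$, $L$ or $K$ is its number of proposers, which equals its number of receivers. An edge is *lone* if it is a component of $D$ by itself, and its ends are then called lone too.

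### Theorem 11 (exact census of executions) [PROVED]

*Put*
$$\Phi_n(x)=\sum_{k=0}^n\frac{x^k}{k!\,(n)_k}.$$
*The number of square instances of size $n$ whose execution graph has exactly $s$ Cartesian prime factors, counted with multiplicity, is*
$$\frac{(n!)^{2n+2}}{s!}\,[x^n]\big(\ln\Phi_n(x)\big)^s.$$

**Proof.** By Theorem 8 we must count components of $D$. If $|A|=k$, then $D_A$ meets exactly $k$ receivers. Let $c_k$, which also depends on $n$, be the probability that $D_A$ is connected on the $2k$ agents it meets. By symmetry, it is connected and meets a prescribed set of $k$ receivers with probability $c_k/\binom nk$.

Let $A_1,\dots,A_s$ partition $A$, with sizes $k_i$. The graph $D_{A_i}$ depends only on the lists of $A_i$ and on the receivers' orders restricted to $A_i$. These data are independent for different $i$. By Lemma 2(c), the $A_i$ are the proposer sets of the components of $D_A$ exactly when the $D_{A_i}$ are connected and meet disjoint sets of receivers. This has probability
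$$\frac{n!}{(n-k)!\prod_i k_i!}\prod_i\frac{c_{k_i}}{\binom n{k_i}}=(n)_k\prod_i\frac{c_{k_i}}{(n)_{k_i}}.$$
Put $C(x)=\sum_{k=1}^n c_kx^k/(k!\,(n)_k)$. Summing over set partitions, $D_A$ has $s$ components with probability $k!\,(n)_k[x^k]C(x)^s/s!$. These probabilities add to 1 for every $k\le n$. Hence $\exp C\equiv\Phi_n \pmod{x^{n+1}}$. Now take $k=n$. QED

**Table 1. Fraction of square instances whose execution has $s$ prime factors.**

| $n$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| 2 | 1/2 | 1/2 | | | |
| 3 | 4/9 | 1/3 | 2/9 | | |
| 4 | 7/16 | 9/32 | 3/16 | 3/32 | |
| 5 | 276/625 | 13/50 | 41/250 | 12/125 | 24/625 |

The row $n=3$ gives 20,736, 15,552 and 10,368 instances, in agreement with the enumeration in [1].

### Corollary 11.1 (a geometric limit) [PROVED]

*With probability $1-O(1/n)$, the graph $D$ has no component of size between $2$ and $n/2$. The number $Y$ of lone edges satisfies $\mathbb E\binom Yj=(n)_j/n^j$ for $j\le n$. For fixed $s\ge1$, the execution graph has $s$ prime factors with probability tending to $2^{-s}$.*

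**Proof.** If $|A|=k$, then $D_{P\setminus A}$ avoids a given set of $k$ receivers with probability $1/\binom nk$, independently of $D_A$. Summing over $A$, the expected number of components of size $k$ is $c_k$. In the same way, $\mathbb E\binom Yj$ is the probability $(n)_j/n^j$ that $j$ given proposers have distinct first choices.

Connectedness of $D_A$ requires at least $k-1$ proposals to receivers already addressed. While $j$ receivers have been addressed, the next proposal goes to one of them with conditional probability at most $j/n$. The number of such proposals is therefore stochastically dominated by a sum of independent geometric variables with generating functions $(1-j/n)/(1-zj/n)$, for $0\le j<k$.

Let $u=k/n\le1/2$ and $z=3/(4u)$. Markov's inequality gives
$$c_k\le\Big(\frac{4u}3\Big)^{k-1}\prod_{j<k}\frac{1-j/n}{1-3j/(4k)}\le\Big(\frac{4u}3e^{-u/2}\Big)^{k-1}\big(4^{-1/3}e\big)^k\le2\big(2.3\,ue^{-u/2}\big)^{k-1}.$$
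The middle step bounds a left Riemann sum by $\int_0^1-\ln(1-3t/4)\,dt=1-\frac13\ln4$. Since $2.3\,ue^{-u/2}<0.9$,
$$\sum_{2\le k\le n/2}c_k\le\frac{4.6}{n}\sum_{k\ge2}k\,(0.9)^{k-2}=O(1/n).$$

The binomial moments of $Y$ all tend to 1. These are the binomial moments of the law $\Pr(j)=2^{-j-1}$ on $j\ge0$, which is determined by its moments. So $Y$ converges to that law. With probability tending to 1, $D$ consists of its lone edges and exactly one further component. QED

In particular $\mathbb EY=1$, $\mathbb EY^4=O(1)$, and a given receiver is lone with probability $1/n$.

### Removing one receiver

To count simultaneous factorisations we need the probability that a lone edge is also a block. Put $\ell=n/\ln n$ and $g=\lceil\ln^3n\rceil$.

### Lemma 12 (two estimates of Pittel) [CITED: 12; 13, Theorem 1.5]

*(a) A uniformly random square instance of size $n$ has $(1+o(1))e^{-1}n\ln n$ stable matchings in expectation.*

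*(b) Take independent uniform complete lists for $n$ proposers and $n-1$ receivers, and fix $\varepsilon>0$. With probability tending to 1, in every stable matching the ranks that the matched proposers give their partners sum to a number between $(1-\varepsilon)n\ell$ and $(1+\varepsilon)n\ell$.*

Fix a receiver $r$. Let $J=I-r$, with proposer-optimal matching $\nu_0$ and receiver-optimal matching $\nu_1$. Put
$$Z_i=\{p\in P:r>_p\nu_i(p)\}\qquad(i=0,1).$$
Both sets contain the unmatched proposer of $J$, and neither depends on the list of $r$.

### Lemma 13 (when a lone edge splits off) [PROVED]

*(a) The receiver $r$ ranks $\mu_1(r)$ at least as high as every member of $Z_0$.*

*(b) If $pr$ is lone and $p$ is the favourite of $r$ in $Z_1\cup\{p\}$, then $\{p,r\}$ and its complement form an induced factorisation.*

**Proof.** (a) Delete from the list of $r$ the proposer $\mu_1(r)$ and everyone below it. A stable matching of the new instance that matched $r$ would be stable in $I$, contradicting the optimality of $\mu_1$. So $r$ receives no proposal in the new instance. By Lemma 2(a), its proposer-optimal matching is $\nu_0$. A member of $Z_0$ remaining on the list of $r$ would block that matching.

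(b) By Lemma 1(c), the proposer $\mu_1(r)$ prefers $r$ to its outcome in $\nu_1$, so it belongs to $Z_1$. Also $\mu_1(r)\ge_r\mu_0(r)=p$. Hence $\mu_1(r)=p$. Every stable matching of $I$ thus consists of $pr$ and a stable matching of $J-p$.

Conversely, let $\mu$ be stable in $J-p$. By Lemma 1(a) and (c), $\mu(p')\ge_{p'}\nu_1(p')$ for every $p'\ne p$. A proposer who prefers $r$ to its partner in $\mu$ therefore lies in $Z_1$, and $r$ prefers $p$ to it. Since $r$ is the first choice of $p$, the matching $\mu+pr$ is stable. The identity for $\mathcal F$ follows from Lemma 2(a) and (b). QED

### Lemma 14 (the sizes of $Z_0$ and $Z_1$) [PROVED]

*(a) $\Pr(|Z_0|<\ell/8)=O(n^{-4})$.*

*(b) For fixed $0<\varepsilon<1$ and $i\in\{0,1\}$, the probability that $r$ is lone and $\big||Z_i|-\ell\big|>\varepsilon\ell$ is $o(1/n)$.*

*(c) With probability $1-O(n^{-3})$, every agent has its best stable partner among its first $g$ choices.*

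**Proof.** Let $T_i$ be the proposers' rank sum in $\nu_i$, measured in $J$. Given $J$, the positions of $r$ in the proposers' lists are independent and uniform. So $|Z_i|$ is a sum of independent indicators with mean $1+T_i/n$.

(a) Put $m=n-1$ and $t=n\ell/7$. Fix the proposers' lists, a proposer $p$, and a perfect matching $\mu$ of $J-p$ with rank sum at most $t$. For a receiver $v$ of $J$, let $d_v$ count the proposers $p'\ne p$ with $v\ge_{p'}\mu(p')$. Then $\sum_v d_v\le t$.

Over the receivers' lists, $\mu$ is stable in $J-p$ with probability $\prod_v d_v^{-1}$. It is stable in $J$ with probability $\prod_v(d_v+1)^{-1}$. By convexity, the ratio of the second probability to the first is at most
$$\exp\Big(-\sum_v\frac1{d_v+1}\Big)\le\exp\Big(-\frac{m^2}{t+m}\Big)=n^{-7+o(1)}.$$
Sum over $p$ and $\mu$, average over the proposers' lists, and use Lemma 12(a). This gives $\Pr(T_0\le t)\le n^{-5+o(1)}$. When $T_0>t$, the Chernoff bound gives $\Pr(|Z_0|<\ell/8\mid J)\le e^{-\Omega(\ell)}$.

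(b) We first show that every event $\mathcal B$ determined by $J$ satisfies
$$\Pr(r\text{ is lone and }\mathcal B)\le\frac{\sqrt{2\Pr(\mathcal B)}}n.\tag{1}$$
Fix $p$, and let $q(p')$ be the rank of the partner of $p'$ in the proposer-optimal matching of $J-p$. The edge $pr$ is lone exactly when $p$ ranks $r$ first and every $p'\ne p$ ranks $r$ below that partner. Given $J$, this has probability $\eta_p/n$, where
$$\eta_p=\prod_{p'\ne p}\big(1-q(p')/n\big).$$
Now add two receivers to $J-p$, in uniformly random positions on each list. A proposer whose partner has rank $q$ puts both below that partner with probability
$$\frac{n-q}n\cdot\frac{n+1-q}{n+1}\ge\Big(1-\frac qn\Big)^2.$$
So $\mathbb E\eta_p^2$ is at most the probability that the two new receivers are the two left unmatched. By symmetry this is $1/\binom{n+1}2\le2/n^2$. Applying Cauchy–Schwarz and summing over $p$ gives (1).

Take $\mathcal B$ to be the event $|T_i-n\ell|>\varepsilon n\ell/2$. By Lemma 12(b), the right side of (1) is $o(1/n)$. Outside $\mathcal B$, the Chernoff bound makes the stated deviation of $|Z_i|$ exponentially unlikely in $\ell$.

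(c) Given $Z_0$ with $|Z_0|\ge\ell/8$, the first $g$ choices of $r$ miss $Z_0$ with probability at most $e^{-g/(8\ln n)}$. Combine this with (a) and Lemma 13(a), and take a union bound over $r$. The claim for proposers follows by symmetry. QED

### Theorem 15 (the fraction that factors simultaneously) [PROVED]

*As $n\to\infty$, the fraction of square instances of size $n$ with more than one block is $(1+o(1))(\ln n)/n$. The fraction with an induced factorisation into at least two parts has the same asymptotics.*

**Proof.** An induced factorisation is a simultaneous one. It therefore suffices to bound the first fraction above and the second below. Let

- $W'$ count the lone edges satisfying the hypothesis of Lemma 13(b);
- $W$ count the blocks of size one;
- $V$ count the lone receivers whose partner in $\mu_1$ is a lone proposer.

Then $W'\le W\le V\le Y$.

*First moments.* A lone receiver makes no comparison during the run, so changing its list does not change $D$. Condition on all lists except that of $r$. This determines $Z_0$ and $Z_1$, whether $r$ is lone, and if so its partner $p$. If $\{p,r\}$ is a block, Lemma 13(a) makes $p$ the favourite of $r$ in $Z_0\cup\{p\}$. By Lemma 14(a) and (b),
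$$\mathbb EW\le n\,\mathbb E\frac{\mathbf 1_{r\text{ lone}}}{|Z_0|}\le\frac1{(1-\varepsilon)\ell}+o(1)\cdot\frac8\ell+O(n^{-3}),$$
$$\mathbb EW'\ge n\,\mathbb E\frac{\mathbf 1_{r\text{ lone}}}{|Z_1|+1}\ge\frac{1-o(1)}{(1+\varepsilon)\ell+1}.$$
Since $\varepsilon$ is arbitrary, both expectations are $(1+o(1))/\ell$.

*A second moment.* Given $D$, the lists of the lone receivers are independent and uniform. Each has a lone proposer among its first $g$ choices with probability at most $Yg/n$. Outside the exceptional event of Lemma 14(c), every receiver counted by $V$ has this property. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E\binom V2\le\frac{g^2}{n^2}\,\mathbb EY^4+\big(\mathbb EY^4\cdot O(n^{-3})\big)^{1/2}=O(n^{-3/2}).$$

*The two bounds.* By Lemma 13(b), a non-trivial induced factorisation exists with probability at least
$$\Pr(W'\ge1)\ge\mathbb EW'-\mathbb E\binom V2=\frac{1+o(1)}\ell.$$

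If there is more than one block, some block has size at most $n/2$. It is a union of components of $D$. By Corollary 11.1, outside an event of probability $O(1/n)$ all these components are lone edges. If there is just one, then $W\ge1$. If there are several, then $V\ge2$, because $\mu_1$ respects blocks. The probability of more than one block is thus at most
$$\mathbb EW+\mathbb E\binom V2+O(1/n)=\frac{1+o(1)}\ell.$$
QED

### Theorem 16 (almost every lattice is prime) [PROVED]

*With probability tending to 1, the stable-matching lattice of a uniformly random square instance is non-trivial and directly indecomposable. Equivalently, its rotation poset is non-empty and connected.*

**Proof.** By Theorem 9 we must show that there is exactly one moving component. Put $h=\lceil n^{1/5}\rceil$ and $b=1/\ln^2n$. As in [12], generate the receivers' lists from independent uniform costs $y(r,p)\in[0,1]$, with lower cost preferred. Let $w(r)=y(r,\mu_0(r))$.

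*Conditioning on the run.* Run deferred acceptance, revealing only the proposals made and their costs. The domination in the proof of Corollary 11.1, with $k=n$, bounds the expected number of proposals by $\sum_{j<n}n/(n-j)\le n(1+\ln n)$. Each proposal reveals a fresh cost, so the expected number of receivers with $w(r)<b$ is $o(n)$.

By Markov's inequality and Lemma 14(c), with probability tending to 1 there are at most $n/8$ such receivers, and no proposer makes more than $g$ proposals. Condition on such a run. The unrevealed parts of the proposers' lists and the unrevealed costs remain independent and uniform.

*Small sets trap few proposers.* Say that $B\subseteq R$ *traps* $p$ if no receiver $r\notin B$ among the first $h$ choices of $p$ has $y(r,p)<w(r)$. Fix $B$ with $|B|\le n/2$, and reveal the list of $p$ in order. For large $n$, each of the positions $g+1,\dots,h$ holds a receiver $r\notin B$ with $w(r)\ge b$ with conditional probability at least
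$$\frac{n/2-n/8-h}{n}\ge\frac14.$$
Its cost for $p$ is below $b$ with probability $b$. So $B$ traps $p$ with probability at most $(1-b/4)^{h-g}\le e^{-bh/8}$, independently for different $p$. The probability that, for some $1\le k\le n/2$, a set of $k$ receivers traps at least $k/3$ proposers is at most
$$\sum_{k\ge1}n^{2k}e^{-kbh/24}=o(1).$$

Call an agent *heavy* if its worst stable partner is not among its first $h$ choices. By the definition of $L$, a heavy proposer is trapped by the receivers of its own component of $L$. Hence, with probability tending to 1, every component of size $k\le n/2$ contains fewer than $k/3$ heavy proposers. The definition of $L$ is symmetric in the two sides, so the same holds for receivers.

*No small component moves.* Call a pair *close* if each member has the other among its first $h$ choices. The expected number of ways for two close pairs to share an agent is at most $2n^3(h/n)^4=o(1)$. We may thus assume that this does not happen.

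In a moving component of size $k\le n/2$, the graph $\mu_0\cup\mu_1$ covers the $2k$ agents by disjoint cycles of length at least four. These cycles contain $2k$ paths on three consecutive agents, and each agent lies on three such paths. Fewer than $2k/3$ agents are heavy, so some path contains none. Its two edges are close pairs sharing an agent, a contradiction. Every moving component therefore has size greater than $n/2$, and there is at most one.

*Some component moves.* Otherwise $\mu_0=\mu_1$. Outside the exceptional event of Lemma 14(c), all $n$ pairs of that matching are then close, since $g\le h$ for large $n$. The expected number of close pairs is $h^2=o(n)$, so this has probability $o(1)$. QED

## 7. Open problems

**A. Can the prime instances be counted exactly?** Theorem 11 counts the square instances with $D$ connected, while Theorem 15 gives only the leading term for those with $K$ disconnected. A live edge depends on both extreme matchings, so the independence argument for Theorem 11 does not apply directly.

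**B. How hard is it to find an induced factorisation?** By Theorems 4 and 6, the components of $K$ refine every induced factorisation, and the components of $K\cup D'$ always form one. Remark 7.1 shows that there may be several finest ones. Can an induced factorisation with the most parts be found in polynomial time?

## References

1. Ishida Y. Prime factorisation of stable-matching instances: uniqueness, simultaneous products, and an exact census. arXiv:2610.05617. 2026.
2. Gale D, Shapley LS. College admissions and the stability of marriage. Am Math Mon. 1962;69(1):9-15.
3. Gusfield D, Irving RW. The Stable Marriage Problem: Structure and Algorithms. MIT Press; 1989.
4. Roth AE, Sotomayor M. Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis. Cambridge University Press; 1990.
5. Irving RW, Leather P. The complexity of counting stable marriages. SIAM J Comput. 1986;15(3):655-667.
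6. Gutin GZ, Neary PR, Yeo A. Unique stable matchings. arXiv:2106.12977.
7. Veklerov E. On the decomposability of the stable marriage problem. BIT. 1989;29(1):41-46.
8. Rudov K. Fragile stable matchings. arXiv:2403.12183. 2024.
9. Sabidussi G. Graph multiplication. Math Z. 1960;72:446-457.
10. Wilson LB. An analysis of the stable marriage assignment algorithm. BIT. 1972;12:569-575.
11. Knuth DE, Motwani R, Pittel B. Stable husbands. Random Struct Algorithms. 1990;1(1):1-14.
12. Pittel B. The average number of stable matchings. SIAM J Discrete Math. 1989;2(4):530-549.
13. Pittel B. On likely solutions of the stable matching problem with unequal numbers of men and women. Math Oper Res. 2019;44(1):122-146. Theorem numbering as in arXiv:1701.08900.
14. Ashlagi I, Kanoria Y, Leshno JD. Unbalanced random matching markets: the stark effect of competition. J Polit Econ. 2017;125(1):69-98.
15. Pittel B, Shepp L, Veklerov E. On the number of fixed pairs in a random instance of the stable marriage problem. SIAM J Discrete Math. 2007;21(4):947-958.
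16. Ortega J, et al. The large and likely inefficiency of stable matching mechanisms. arXiv:2407.19831.
17. Ortega J, Ziegler G, Arribillaga RP, Zhao G. The distribution of envy in matching markets. arXiv:2603.23385. 2026.
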